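# A Short Convergence Proof for Robust Semidefinite Programming by Sign Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a low-rank semidefinite model under the $\ell_1$-loss protects it from outliers, at the price of a nonsmooth, nonconvex objective. Hu and Yao minimize this objective by majorization-minimization. Their main theorem asserts sufficient decrease, bounded iterates and critical limit points. We give a short, self-contained proof of all three assertions. The objective and its surrogate are maxima of quadratics indexed by the same sign vectors, and corresponding quadratics differ only in their second-order terms. It then suffices to compare each step with two others: the half step, and the step to an arbitrary fixed matrix. No derivative or subgradient is computed. The proof works from any starting point, and its boundedness and criticality arguments also cover inexact steps.

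## 1 Introduction

Semidefinite programming (SDP) is a standard way to learn a kernel or an embedding from side information. For large problems, the unknown matrix is usually written as $XX^\top$ with $X\in\mathbb R^{n\times r}$ [Burer and Monteiro, 2003]. To cope with corrupted observations $(Q_\tau,t_\tau)$, [Hu and Yao, 2019] minimize

$$\mathcal R(X)=\sum_{\tau=1}^m\big|\operatorname{tr}(X^\top Q_\tau X)-t_\tau\big|+\frac\gamma2\operatorname{tr}(X^\top AX)+\frac\lambda2\|X\|^2,\tag{1}$$

where $A$ is symmetric and $\gamma,\lambda>0$. Their algorithm, RSDP, is an instance of majorization-minimization (MM) [Lange *et al.*, 2000]. Their Theorem 1 is its convergence guarantee, and [Yao *et al.*, 2022] treat inexact subproblems.

Both papers show that the surrogate lies above $\mathcal R$ through two lemmas and a proposition. This gives descent, but criticality of the limit points needs more. General theory offers two ways to finish. One matches the directional derivatives of the surrogate with those of the objective [Razaviyayn *et al.*, 2013]. The other uses Ekeland's variational principle to find almost critical points near the iterates [Drusvyatskiy *et al.*, 2021].

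Here we show that neither device is needed, and that one formula supplies every property of the surrogate that the theorem requires. Our contributions are:

- We express the objective and the surrogate through the same affine functions (Lemma 1). Convexity, majorization and a quadratic error bound can all be read from this expression.
- We deduce the whole theorem, with an explicit constant, by comparing function values (Theorem 1). No result from the papers above is used in the proof.
- We clarify the roles of initialization and symmetry in the original statement, and recover the guarantee for inexact steps in a few lines (Section 4).

**Notation**

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. For a symmetric matrix $M$, replacing each eigenvalue $\mu$ by $\max(\mu,0)$ gives $M_+$, and replacing it by $|\mu|$ gives $\bar M$. The relation $M\succeq N$ means that $M-N$ is positive semidefinite.

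## 2 Robust Semidefinite Programming

### 2.1 Objective and Critical Points

Replacing $Q_\tau$ by $\frac12(Q_\tau+Q_\tau^\top)$ does not change (1), so we take each $Q_\tau$ to be symmetric. Section 4.1 checks that this loses no case of the original theorem.

We call $X_*$ *critical* if

$$\liminf_{Y\to X_*}\frac{\mathcal R(Y)-\mathcal R(X_*)}{\|Y-X_*\|}\ge0.\tag{2}$$

This says that $0$ is a Fréchet subgradient at $X_*$. The limiting and Clarke subdifferentials contain every Fréchet subgradient [Rockafellar and Wets, 1998], and (2) also excludes negative directional derivatives. Hence (2) gives criticality in each of the usual senses.

### 2.2 The Surrogate

Let

$$C=A+\frac\lambda\gamma I,\qquad B=\sum_{\tau=1}^m\bar Q_\tau+\frac\gamma2A_++\frac\lambda2I,$$

so that $B\succeq\frac\lambda2I$. For a step $D$ from the point $X$, the RSDP surrogate is

$$\mathcal H(D;X)=\sum_{\tau=1}^m\big|\langle X+2D,Q_\tau X\rangle-t_\tau\big|+\frac\gamma2\langle X+2D,CX\rangle+\langle D,BD\rangle.\tag{3}$$

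This is the function $\mathcal H^k$ of [Hu and Yao, 2019], with their constants $b^k_\tau$ and $c_k$ substituted. We take only its definition from that paper.

## 3 Convergence Analysis

### 3.1 Existing Arguments for MM

The shortest earlier route we know is Theorem 1 of [Razaviyayn *et al.*, 2013]. It requires a surrogate that touches the objective, lies above it, has the same directional derivatives at the touching point, and is jointly continuous. The proof shows that a limit point minimizes its own surrogate, writes down the first-order condition, and transfers that condition to the objective. Sufficient decrease needs a separate argument.

Their Proposition 1 gives the derivative condition automatically when the error, surrogate minus objective, is smooth. The framework of [Mairal, 2013] also assumes a smooth error. For RSDP this assumption fails (Section 4.3).

Corollary 3.3 of [Drusvyatskiy *et al.*, 2021] allows a nonsmooth error that is bounded by a quadratic. It requires the steps to tend to zero, and its proof rests on Ekeland's principle.

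### 3.2 Rewriting the Convex Surrogate

Fix $X$. For each sign vector $z\in\{-1,1\}^m$, define a symmetric matrix and an affine function of $D$:

$$S_z=\sum_\tau z_\tau Q_\tau+\frac\gamma2C,\qquad a_z(D)=\langle X+2D,S_zX\rangle-\sum_\tau z_\tau t_\tau.$$

**Lemma 1.** *For every $D$,*

$$\begin{aligned}\mathcal R(X+D)&=\max_z\big\{a_z(D)+\langle D,S_zD\rangle\big\},\\ \mathcal H(D;X)&=\max_z\big\{a_z(D)+\langle D,BD\rangle\big\}.\end{aligned}$$

*Proof.* Apply $\sum_\tau|u_\tau|=\max_z\sum_\tau z_\tau u_\tau$ to (1) and (3). For the first line, also expand $\langle X+D,S_z(X+D)\rangle=\langle X+2D,S_zX\rangle+\langle D,S_zD\rangle$. ∎

Thus the surrogate arises by replacing every $S_z$ with $B$. It is the convex function $\max_z a_z$ plus a positive definite quadratic form, so it has a unique minimizer. The cost of the replacement is measured by

$$L=\max_z\|B-S_z\|_2,$$

which does not depend on $X$.

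**Proposition 1.** *For all $X$ and $D$,*

$$\mathcal R(X+D)\le\mathcal H(D;X)\le\mathcal R(X+D)+L\|D\|^2.\tag{4}$$

*Proof.* In

$$B-S_z=\sum_\tau(\bar Q_\tau-z_\tau Q_\tau)+\frac\gamma2(A_+-A),$$

each matrix in parentheses has eigenvalues of the form $|\mu|\pm\mu$ or $\max(\mu,0)-\mu$, all nonnegative. Hence $S_z\preceq B\preceq S_z+LI$. Now compare the two maxima in Lemma 1 term by term. ∎

### 3.3 Complete Proof

> **Algorithm 1** RSDP [Hu and Yao, 2019], from an arbitrary starting point.
>
> 1. Choose $X_1\in\mathbb R^{n\times r}$.
> 2. For $k=1,2,\dots$, let $D_k=\arg\min_D\mathcal H(D;X_k)$ and $X_{k+1}=X_k+D_k$.

The original theorem also assumes $\inf\mathcal R>-\infty$. This follows from the hypothesis below by continuity, so we omit it.

**Theorem 1.** *Suppose that $\mathcal R(X)\to\infty$ as $\|X\|\to\infty$. Then the iterates of Algorithm 1 satisfy:*

*(a) $\mathcal R(X_k)-\mathcal R(X_{k+1})\ge\frac\alpha2\|X_{k+1}-X_k\|^2$ for all $k$, with $\alpha=\lambda/2$;*

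*(b) $\{X_k\}$ is bounded;*

*(c) every limit point of $\{X_k\}$ is critical for $\mathcal R$.*

*Proof.* Write $h_k=\mathcal H(\cdot\,;X_k)$. By (4), $h_k(0)=\mathcal R(X_k)$ and $\mathcal R(X_{k+1})\le h_k(D_k)$.

(a) Compare $D_k$ with the half step. Since $\max_z a_z$ is convex,

$$h_k(D_k)\le h_k(\tfrac12D_k)\le\tfrac12h_k(0)+\tfrac12h_k(D_k)-\tfrac14\langle D_k,BD_k\rangle.$$

Therefore

$$\mathcal R(X_k)-\mathcal R(X_{k+1})\ge h_k(0)-h_k(D_k)\ge\tfrac12\langle D_k,BD_k\rangle\ge\tfrac\lambda4\|D_k\|^2.$$

(b) By (a), the iterates stay in $\{X:\mathcal R(X)\le\mathcal R(X_1)\}$, which is bounded by hypothesis.

(c) Let $X_*$ be a limit point. Since $\mathcal R$ is continuous and $\mathcal R(X_k)$ is nonincreasing, $\mathcal R(X_*)\le\mathcal R(X_k)$ for every $k$. Fix any $Y$ and compare $D_k$ with the step $Y-X_k$. By (4),

$$\mathcal R(X_*)\le\mathcal R(X_{k+1})\le h_k(D_k)\le h_k(Y-X_k)\le\mathcal R(Y)+L\|Y-X_k\|^2.$$

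Letting $X_k\to X_*$ along a subsequence gives

$$\mathcal R(X_*)\le\mathcal R(Y)+L\|Y-X_*\|^2\qquad\text{for all }Y.\tag{5}$$

So the quotient in (2) is at least $-L\|Y-X_*\|$, which tends to $0$. ∎

**Remark 1.** *The ingredients have precedents, and we claim no new general principle for MM.*

- *Using monotone objective values to pass to a limit point comes from [Razaviyayn et al., 2013], the closest earlier proof.*
- *Bounds like (4) are standard for Gauss–Newton and prox-linear methods [Nesterov, 2007; Drusvyatskiy et al., 2021]. The inequality $\mathcal R(X_{k+1})\le\mathcal R(Y)+L\|Y-X_k\|^2$ has counterparts there and in Lemma 2.1 of [Mairal, 2013].*
- *Linearizing the pieces of a maximum and adding a common quadratic is the classical linearization method [Pshenichnyj, 1994].*
- *Hu and Yao use the dual form of the $\ell_1$-norm to solve their subproblem.*

*The simplification has two sources. Applying that dual form to both $\mathcal R$ and $\mathcal H$ yields the two sides of (4) at once. Eliminating $\mathcal H$ before taking the limit then removes the limiting subproblem, its optimality condition, and the matching of derivatives.*

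Table 1 lists what each route needs for part (c) in addition to majorization.[^1]

| Argument | To be checked | Final step |
|---|---|---|
| [Razaviyayn *et al.*, 2013] | touching, equal directional derivatives, joint continuity | optimality condition of the limiting surrogate, transferred to $\mathcal R$ |
| [Mairal, 2013] | smooth error | not applicable to RSDP |
| [Drusvyatskiy *et al.*, 2021] | quadratic error bound, vanishing steps | Ekeland's principle, then a limit of slopes at auxiliary points |
| This paper | quadratic error bound, obtained together with majorization | continuity of the norm |

Table 1: Routes to criticality of the limit points.

[^1]: The appendices of [Hu and Yao, 2019] and [Yao *et al.*, 2022] were not available to us. Our comments on those papers concern their main texts.

## 4 Special Cases and an Extension

### 4.1 Zero Initialization

The algorithm printed in [Hu and Yao, 2019] starts at $X_1=0$ and permits nonsymmetric $Q_\tau$. Its matrix $B$ is built from their symmetric parts, so it equals ours. With or without symmetrization, (3) gives

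$$\mathcal H(D;0)=\sum_\tau|t_\tau|+\langle D,BD\rangle,$$

whose minimizer is $D=0$. Both versions therefore have the same objective and the same iterates, $X_k=0$. So Theorem 1 contains the printed statement exactly. Because that sequence never moves, the theorem is informative only for nonzero starting points, which is why we allow any $X_1$.

### 4.2 Nonsymmetric Data

From a nonzero starting point, symmetrization cannot be skipped. Take $n=2$, $r=m=1$, $Q_1=e_1e_2^\top$, $t_1=1$, $A=0$ and $\lambda=1$. Then $B=I$ and $\mathcal R(x)=|x_1x_2-1|+\frac12\|x\|^2$. At $X_1=(1,1)^\top$, formula (3) with the unsymmetrized $Q_1$ reads

$$2|d_1|+1+d_1+d_2+d_1^2+d_2^2.$$

Its minimizer is $(0,-\frac12)^\top$. This step raises $\mathcal R$ from $1$ to $9/8$, so (a) would fail.

### 4.3 Nonsmooth Error

Take $n=r=m=1$, $Q_1=t_1=1$, $A=0$ and $X=1$. Then

$$\mathcal H(d;1)-\mathcal R(1+d)=2|d|+d^2-|2d+d^2|.$$

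This function has a kink at $d=-2$, so results that require a smooth error do not apply. It also vanishes for all $d\ge0$. Thus the surrogate can touch the objective at nonzero steps, contrary to the last clause of Proposition 1 in [Hu and Yao, 2019]. Our proof does not need that clause.

### 4.4 Inexact Steps

In [Yao *et al.*, 2022], the inner solver stops once its duality gap falls below a tolerance $\epsilon_k$. By weak duality, the resulting step satisfies

$$\mathcal H(D_k;X_k)\le\min_D\mathcal H(D;X_k)+\epsilon_k.\tag{6}$$

Their guarantee for the $\ell_1$-loss follows, for symmetrized data, by the same argument.

**Corollary 1.** *Parts (b) and (c) of Theorem 1 hold for any steps satisfying (6), provided that $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$.*

*Proof.* Put $\delta_k=\sum_{j\ge k}\epsilon_j$ and $v_k=\mathcal R(X_k)+\delta_k$. By (4) and (6),

$$v_{k+1}\le\mathcal R(Y)+L\|Y-X_k\|^2+\delta_k\qquad\text{for all }Y.$$

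Taking $Y=X_k$ shows that $v_k$ is nonincreasing. Hence $\mathcal R(X_k)\le v_1$, which gives (b).

If $X_k\to X_*$ along a subsequence, then $v_k\to\mathcal R(X_*)$ along it, because $\delta_k\to0$. So $\mathcal R(X_*)\le v_{k+1}$ for every $k$. Taking the limit in the display along this subsequence gives (5), and hence (c). ∎

## 5 Conclusion

We have proved the convergence theorem for RSDP from one observation: the surrogate replaces the matrix $S_z$ in each quadratic piece of the objective by a common upper bound $B$. Comparison with the half step gives sufficient decrease, and comparison with the step to a fixed matrix gives criticality.

The proof uses only that $B$ is positive definite and dominates every $S_z$. It therefore holds for any such $B$, with $\alpha$ equal to its smallest eigenvalue. Finding smaller matrices of this kind that remain cheap to compute is a natural direction for further work.
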